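# A Short Proof of the Descent Theorem for Collaborative Sparse Unmixing with the $l_0$ Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaborative sparse unmixing with the $l_0$ norm (CSUnL0) applies the alternating direction method of multipliers (ADMM) to a row-sparse least-squares problem. Shi, Shi, Zhou and Xu analyzed the form of this method that has a fixed penalty $\mu$ and no non-negativity step. Their theorem assumes $\mu\ge2$ and an explicit bound on the regularization weight $\lambda$. It states that the augmented Lagrangian is bounded below and non-increasing along the computed iterates that precede termination. This paper gives a shorter proof under the same conditions. The proof rests on a single inequality between the two residuals of the stopping criterion, and it needs no case analysis of rows entering or leaving the support. For every $\mu>1$, the same inequality gives the largest $\lambda$ for which this descent holds for all data and initial values.**

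***Index Terms*—Sparse unmixing, $l_0$ norm, hard thresholding, augmented Lagrangian, ADMM.**

## I. Introduction

Sparse unmixing explains a hyperspectral image by a few spectra taken from a large library. Convex formulations of this task are commonly solved by ADMM [2], [3]. Shi *et al.* [1] proposed CSUnL0, which penalizes the number of active spectra directly. Their main theoretical result [1, Theorem 1] concerns the iteration with fixed penalty and without the non-negativity step. Under two parameter conditions, its augmented Lagrangian decreases and stays bounded below before the stopping criterion is reached.

Three lines of work on nonconvex ADMM are related to this theorem. The first, represented by Hong, Luo and Razaviyayn [4], Li and Pong [5], and Wang, Yin and Zeng [6], balances the descent in the primal updates against the ascent in the multiplier update. Liu and Yu [7] use this theory for an $l_{2,0}$ constraint. It requires a smooth last block that controls the whole multiplier, whereas the smooth block of CSUnL0 controls only one of two multipliers. The second line, due to Chan, Wang and Elgendy [8], allows any denoiser that moves its input by a suitably bounded amount, but it lets the penalty grow. The third is the recent fixed-penalty analysis of Lin *et al.* [9]. It allows a nonsmooth last block, but assumes a Lipschitz regularizer, which excludes the $l_{2,0}$ norm.

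To our knowledge, the only earlier proof of the theorem is that of [1, Appendix B]. It pairs the thresholding step with the corresponding multiplier step. The stationarity condition for this pair holds only on non-zero rows, so four cases are estimated for each row. The resulting bound on $\lambda$ depends on the iterates, and further estimates turn it into a fixed one.

This paper makes two contributions:

1. We prove the theorem under the same conditions on $\lambda$ and $\mu$, without the four cases and without an iterate-dependent bound on $\lambda$. Thresholding is a minimization, so it cannot raise the Lagrangian, whatever happens to the support. What remains is a comparison of two numbers.

2. For the same iteration and every $\mu>1$, we find the exact range of $\lambda$ in which descent holds for all data and initial values. We also correct a constant in the last line of the original proof.

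The ingredients are known. The separation of primal descent from multiplier ascent comes from [4]–[6] and the earlier work cited there. In particular, [5] handles a nonconvex block by minimality alone. The two facts about the multipliers in Eq. (6) below, and the idea of using the failed stopping test, come from [1]. The simplification lies in how these are combined, and everything used is proved here.

Section II recalls the model, and Section III states the theorem. Section IV examines its sharpness, and Section V concludes. The complete proof of the theorem is in Appendices A and B.

## II. Row-Sparse Unmixing Model

Let $\mathbf Y\in\mathbb R^{L\times K}$ be an image with $L$ bands and $K$ pixels. Let $\mathbf A\in\mathbb R^{L\times m}$ be a library of $m$ spectra, and let $\mathbf X\in\mathbb R^{m\times K}$ hold the abundances. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{2,0}$ for the number of non-zero rows. For $\lambda\ge0$, the problem analyzed in [1, Note 1] is

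$$
\min_{\mathbf X,\mathbf V_1,\mathbf V_2}\ \tfrac12\|\mathbf Y-\mathbf V_1\|^2+\lambda\|\mathbf V_2\|_{2,0}
\quad\text{subject to}\quad \mathbf V_1=\mathbf{AX},\ \ \mathbf V_2=\mathbf X. \tag{1}
$$

With a fixed penalty $\mu>0$ and scaled multipliers $\mathbf D_1,\mathbf D_2$, its augmented Lagrangian is

$$
\begin{aligned}
\mathcal L={}&\tfrac12\|\mathbf Y-\mathbf V_1\|^2+\lambda\|\mathbf V_2\|_{2,0}\\
&+\tfrac\mu2\|\mathbf{AX}-\mathbf V_1-\mathbf D_1\|^2-\tfrac\mu2\|\mathbf D_1\|^2\\
&+\tfrac\mu2\|\mathbf X-\mathbf V_2-\mathbf D_2\|^2-\tfrac\mu2\|\mathbf D_2\|^2 .
\end{aligned}\tag{2}
$$

Shi *et al.* arrive at Eq. (1) by assuming that the abundances stay non-negative. No sign assumption is needed below.

## III. Descent of the Augmented Lagrangian

### A. Iteration description

Put $a=2\lambda/\mu$. The row-hard-threshold function acts on each row $\mathbf z_i$ of $\mathbf Z\in\mathbb R^{m\times K}$ by

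$$
(\mathcal{RH}_a(\mathbf Z))_i=\begin{cases}\mathbf z_i,&\|\mathbf z_i\|^2>a,\\ \mathbf 0,&\|\mathbf z_i\|^2\le a.\end{cases}\tag{3}
$$

We use only two of its properties, both standard (see [10] and [1]).

**Lemma 1.** *The matrix $\mathcal{RH}_a(\mathbf Z)$ minimizes $\|\mathbf Z-\mathbf V\|^2+a\|\mathbf V\|_{2,0}$ over $\mathbf V$, and $\|\mathbf Z-\mathcal{RH}_a(\mathbf Z)\|^2\le ma$.*

*Proof.* See Appendix A. □

**Note 1.** *The iteration of [1, Note 1] is*

$$
\mathbf X^{k+1}=(\mathbf A^T\mathbf A+\mathbf I)^{-1}\big[\mathbf A^T(\mathbf V_1^k+\mathbf D_1^k)+\mathbf V_2^k+\mathbf D_2^k\big],\tag{4a}
$$

$$
\mathbf V_1^{k+1}=\tfrac1{1+\mu}\big[\mathbf Y+\mu(\mathbf{AX}^{k+1}-\mathbf D_1^k)\big],\tag{4b}
$$

$$
\mathbf V_2^{k+1}=\mathcal{RH}_a(\mathbf X^{k+1}-\mathbf D_2^k),\tag{4c}
$$

$$
\mathbf D_1^{k+1}=\mathbf D_1^k-(\mathbf{AX}^{k+1}-\mathbf V_1^{k+1}),\tag{4d}
$$

$$
\mathbf D_2^{k+1}=\mathbf D_2^k-(\mathbf X^{k+1}-\mathbf V_2^{k+1}).\tag{4e}
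$$

*Given $\epsilon>0$, it stops at the first $k\ge1$ for which*

$$
\|\mathbf{AX}^k-\mathbf V_1^k\|+\|\mathbf X^k-\mathbf V_2^k\|<\tau:=\sqrt{(m+L)K}\,\epsilon.\tag{5}
$$

*We write $\mathcal L^k$ for the value of Eq. (2) at iterate $k$.*

### B. Descent theorem

**Theorem 1** (Shi *et al.* [1]). *Consider the iteration of Note 1 with*

$$
\mu\ge2,\qquad 0\le\lambda\le\frac{\mu(m+L)K\epsilon^2}{m\left(\frac4\mu+2\sqrt2\right)^2}.
$$

*For arbitrary initial values and every $k\ge1$:*

1. *$\mathcal L^k\ge-m\lambda$;*
2. *$\mathcal L^{k+1}\le\mathcal L^k$ whenever iterate $k+1$ fails the stopping criterion (5).*

*Both statements also hold for $k=0$ if the initial values satisfy*

$$
\mu\mathbf D_1^k=\mathbf Y-\mathbf V_1^k,\qquad \|\mathbf D_2^k\|^2\le ma\tag{6}
$$

*with $k=0$, for instance if $\mathbf V_1^0=\mathbf Y$ and both initial multipliers vanish.*

*Proof.* See Appendix B. □

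This is [1, Theorem 1] with its range of indices written out. The original proof treats the same steps. It requires the new iterate to fail the stopping criterion [1, Eq. (49)], and it uses the relations (6) at the old iterate. Section IV shows that the step from an arbitrary initial point cannot be included. It also shows that "decreasing" must mean non-increasing when the bound on $\lambda$ is attained at $\mu=2$.

## IV. Examples and Discussion

Nothing in this section is needed for Theorem 1. The examples use the following observation.

**Note 2.** *Any tuple $(\mathbf X,\mathbf V_1,\mathbf V_2,\mathbf D_1,\mathbf D_2)$ with $\mu\mathbf D_1=\mathbf Y-\mathbf V_1$ and $\mathbf V_2=\mathcal{RH}_a(\mathbf V_2-\mathbf D_2)$ occurs as iterate 1. Indeed, start from $\mathbf V_j^0=\mathbf V_j-\mathbf D_j$ for $j=1,2$, with $\mathbf D_1^0=\mathbf{AX}-\mathbf V_1^0$ and $\mathbf D_2^0=\mathbf X-\mathbf V_2^0$. Then Eqs. (4a)–(4e) return the five given matrices in turn.*

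### A. Parameter range

For $\mu>1$, define

$$
\kappa=\sqrt{\frac{\mu^2+\mu-2}{2}},\qquad b=2\sqrt{ma},\qquad \lambda^*=\frac{\mu\tau^2}{8m(1+1/\kappa)^2}.\tag{7}
$$

The bound on $\lambda$ in Theorem 1 equals $\lambda^*$ at $\mu=2$ and is smaller than $\lambda^*$ for $\mu>2$.

**Proposition 1.** *Consider the iteration of Note 1, with any dimensions, any $\epsilon>0$ and any $\mu>1$.*

1. *If $\lambda\le\lambda^*$, the conclusions of Theorem 1 hold.*
2. *If $\lambda<\lambda^*$, then $\delta=\mu\big(\kappa^2(\tau-b)^2-b^2\big)$ is positive, and the iteration stops after at most $2+(\mathcal L^1+m\lambda)/\delta$ steps.*
3. *If $\lambda\ge\lambda^*$, there are real matrices $\mathbf A,\mathbf Y$ and initial values for which iterates 1 and 2 both fail the criterion (5) and $\mathcal L^2\ge\mathcal L^1$. The inequality is strict if $\lambda>\lambda^*$.*

*Proof.* See Appendix C. □

### B. The initial step

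Take $L=m=K=1$, $\mathbf A=\mathbf Y=1$ and $\tau=1$, with any $\mu,\lambda$ allowed by Theorem 1. Starting from

$$
(\mathbf X,\mathbf V_1,\mathbf V_2,\mathbf D_1,\mathbf D_2)=(0,1,0,-1,0),
$$

one step gives $(0,1,0,0,0)$. Neither point satisfies Eq. (5), yet $\mathcal L^0=-\mu/2$ and $\mathcal L^1=\mu/2$. Some condition on the initial values is therefore necessary at $k=0$.

### C. The lower bound

The statement of [1, Theorem 1] asserts only that a lower bound exists. Its proof ends with the value $-\sqrt{m\mu\lambda/2}$ [1, Eq. (52)], obtained by inserting a bound on $\|\mathbf D_2\|$ where $\|\mathbf D_2\|^2$ occurs. Inserting the square gives $-m\lambda$.

The uncorrected value can fail. Take $L=m=K=1$, $\mathbf A=1$, $\mathbf Y=16$, $\mu=10$, $\lambda=500$ and $\tau=23$, which satisfy the conditions of Theorem 1. By Note 2, the tuple $(16,23,0,-0.7,10)$ occurs as iterate 1. It fails the criterion (5), and

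$$
\mathcal L^1=-99.5<-50=-\sqrt{m\mu\lambda/2}.
$$

## V. Conclusion

The descent theorem of [1] follows from one comparison. In each step from a computed iterate, the Lagrangian falls by at least a multiple of the first squared residual, minus a multiple of the second. Thresholding keeps the second residual small, so under the parameter conditions the first one dominates while the stopping criterion fails. As in [1], the result concerns the fixed-penalty iteration without the non-negativity step. It does not assert that the iterates converge or that the output is optimal.

## APPENDIX

### A. Proof of Lemma 1

Row $i$ of $\mathbf V$ contributes $\|\mathbf z_i\|^2$ to the objective if it is zero, and at least $a$ otherwise. The choice (3) contributes exactly $\min\{\|\mathbf z_i\|^2,a\}$, so it is optimal. The minimum value is at most $ma$, and hence so is its first term. □

### B. Proof of Theorem 1

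*Step 1: the multipliers.* By Eqs. (4b) and (4d),

$$
\mathbf Y-\mathbf V_1^{k+1}=\mu(\mathbf D_1^k-\mathbf{AX}^{k+1}+\mathbf V_1^{k+1})=\mu\mathbf D_1^{k+1}.
$$

By Eqs. (4c) and (4e), $\mathbf D_2^{k+1}=\mathcal{RH}_a(\mathbf Z)-\mathbf Z$ with $\mathbf Z=\mathbf X^{k+1}-\mathbf D_2^k$. Together with Lemma 1, this shows that Eq. (6) holds for every $k\ge1$.

Now fix any $k$ for which Eq. (6) holds. Dropping three non-negative terms from Eq. (2) gives the first claim:

$$
\mathcal L^k\ge\tfrac{\mu^2-\mu}{2}\|\mathbf D_1^k\|^2-\tfrac\mu2\|\mathbf D_2^k\|^2\ge-\tfrac\mu2\,ma=-m\lambda.
$$

*Step 2: one iteration.* Let $r_j=\|\mathbf D_j^{k+1}-\mathbf D_j^k\|$ for $j=1,2$. By Eqs. (4d) and (4e), these are the two residuals in Eq. (5) at iterate $k+1$.

Each of the updates (4a)–(4c) minimizes $\mathcal L$ in its own variable. The first two set the gradient of a convex quadratic to zero, and the third is Lemma 1. So none of them raises $\mathcal L$. Since $\mathcal L$ has Hessian $(1+\mu)\mathbf I$ in $\mathbf V_1$, the update (4b) lowers it by exactly

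$$
\tfrac{1+\mu}2\|\mathbf V_1^{k+1}-\mathbf V_1^k\|^2=\tfrac{1+\mu}2\,\mu^2r_1^2,
$$

where the equality uses Eq. (6) at $k$ and $k+1$.

Each multiplier enters $\mathcal L$ through

$$
\tfrac\mu2\|\mathbf W-\mathbf D\|^2-\tfrac\mu2\|\mathbf D\|^2=\tfrac\mu2\|\mathbf W\|^2-\mu\langle\mathbf W,\mathbf D\rangle,
$$

where $\mathbf W$ is $\mathbf{AX}-\mathbf V_1$ or $\mathbf X-\mathbf V_2$. Its update replaces $\mathbf D$ by $\mathbf D-\mathbf W$, which adds $\mu\|\mathbf W\|^2$. The two multiplier updates therefore raise $\mathcal L$ by exactly $\mu(r_1^2+r_2^2)$. In total, with $\kappa^2=(\mu^2+\mu-2)/2$,

$$
\mathcal L^k-\mathcal L^{k+1}\ \ge\ \mu\,(\kappa^2r_1^2-r_2^2).\tag{8}
$$

*Step 3: the stopping criterion.* By Eq. (6), $r_2\le b=2\sqrt{ma}$. Since $b^2=8m\lambda/\mu$, the condition on $\lambda$ says precisely that $(1+\sqrt2/\mu)\,b\le\tau$. Since $\mu\ge2$, we have $\kappa\ge\mu/\sqrt2$, and so

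$$
(1+1/\kappa)\,b\le\tau.\tag{9}
$$

If iterate $k+1$ fails the criterion, then

$$
(1+1/\kappa)\,r_2\le\tau\le r_1+r_2.
$$

Thus $r_2\le\kappa r_1$, and Eq. (8) gives $\mathcal L^{k+1}\le\mathcal L^k$. □

### C. Proof of Proposition 1

*Part 1.* Apart from deriving Eq. (9), Appendix B needs only $\mu>1$. Eq. (9) is equivalent to $\lambda\le\lambda^*$.

*Part 2.* Now Eq. (9) is strict, so $\kappa(\tau-b)>b$ and $\delta>0$. If $k\ge1$ and iterate $k+1$ fails the criterion, then $r_2\le b$ and $r_1\ge\tau-b$. Eq. (8) then gives $\mathcal L^k-\mathcal L^{k+1}\ge\delta$. Hence, if iterates $1,\dots,n$ all fail the criterion,

$$
(n-1)\delta\le\mathcal L^1-\mathcal L^n\le\mathcal L^1+m\lambda,
$$

which proves the bound.

*Part 3.* Let $\mathbf A$ be the all-ones matrix. Let $\mathbf E\in\mathbb R^{m\times K}$ and $\mathbf F\in\mathbb R^{L\times K}$ have constant entries $\sqrt{a/K}$ and $\sqrt{a/K}/L$, respectively. Then

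$$
\mathbf A^T\mathbf F=\mathbf E,\qquad \|2\mathbf E\|=b,\qquad \mathcal{RH}_a(\pm\mathbf E)=\mathbf 0.
$$

Choose $\mathbf R\in\mathbb R^{L\times K}$ of norm $\rho=\max\{\tau-b,0\}$. Since $\lambda\ge\lambda^*$, we have $\kappa\rho\le b$, with strict inequality if $\lambda>\lambda^*$. Set

$$
\begin{gathered}
\mathbf X^1=2\mathbf E,\qquad \mathbf V_1^1=2\mathbf{AE}+(1+\mu)\mathbf R,\qquad \mathbf V_2^1=\mathbf 0,\\
\mathbf D_1^1=\mathbf F-(1+\mu)\mathbf R,\qquad \mathbf D_2^1=\mathbf E,\qquad \mathbf Y=\mathbf V_1^1+\mu\mathbf D_1^1.
\end{gathered}
$$

By Note 2, this tuple is iterate 1 for suitable initial values. Eqs. (4a)–(4c) give

$$
\mathbf X^2=2\mathbf E,\qquad \mathbf V_1^2=2\mathbf{AE}+\mathbf R,\qquad \mathbf V_2^2=\mathbf 0.
$$

The left side of Eq. (5) equals $(1+\mu)\rho+b$ at iterate 1 and $\rho+b$ at iterate 2. Both are at least $\tau$. Neither $\mathbf X$ nor $\mathbf V_2$ has moved, so Eq. (8) holds with equality:

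$$
\mathcal L^1-\mathcal L^2=\mu(\kappa^2\rho^2-b^2)\le0.
$$

The inequality is strict if $\lambda>\lambda^*$. □
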